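# MINIMAX CLUSTERING OF FUNCTIONAL DATA ON UNKNOWN MANIFOLDS: DIMENSION ONE VERSUS HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $n$ curves lie on a bounded number of unknown closed $d$-dimensional manifolds in $L^2([0,1])$, separated by a small gap $\Delta$. Each curve is measured with Gaussian errors at $J$ random times. The curves have $s\ge1$ bounded derivatives, the manifolds are uniformly $C^\beta$ with $\beta\ge2$, and the density of the curves is bounded above and below. For $d\ge2$, we show that the minimax proportion of misclustered pairs lies between $e^{-CS}/4$ and $Ce^{-cS}$, where
$$S=\min\{n\Delta^{d/\beta},\ J\Delta^2,\ nJ^2\Delta^{4+1/s+d/\beta}\}.$$
The threshold for consistent clustering therefore has no logarithmic factor. This fails for $d=1$: if $n\Delta^{1/\beta}\le(\log n)/4$, then in the worst case no method is asymptotically better than guessing, even without noise. The upper bound is attained by an exhaustive search that replaces the connected components of a proximity graph with a test for sparse cuts.

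*Key words and phrases:* Graph clustering, manifold learning, measurement error, minimax lower bound, Peierls argument.

## 1. Introduction

Tan, Zang and Yin (2024) cluster functional data on an unknown manifold by smoothing each curve and building a mutual nearest-neighbor graph. Its connected components are their first-step clusters. Their theory concerns geodesic distances, and uses neighborhoods of radius at least $\max\{J^{-2/5+\epsilon},n^{-1/(d+2)}\}$. It leaves open how close two components can be before clustering becomes impossible, and how many errors are unavoidable at a given gap. We answer both questions up to constants.

For noiseless points on $C^2$ manifolds, methods based on pairwise distances recover all labels when the gap is large compared with $(\log n/n)^{1/d}$ (Arias-Castro (2011)). Local linear fits reduce this to about $(\log n/n)^{2/d}$ (Arias-Castro, Chen and Lerman (2011)). More recently, Kinger, Dyballa and Zucker (2026) give a threshold for the mutual nearest-neighbor graph to bridge two manifolds, and Chen and Li (2026) study spectral convergence in multi-manifold clustering. When each cluster is a single point observed in high-dimensional Gaussian noise, the error exponent is known from Giraud and Verzelen (2018) and Ndaoud (2022). The last two terms of $S$ are a local version of that exponent.

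The logarithm in these separation conditions ensures that every neighborhood behaves well. Without it, many neighborhoods fail, and a single false edge merges two connected components. Our main finding is that such failures can be corrected when $d\ge2$, but not when $d=1$. A similar dependence on dimension is known for synchronization on grids (Abbe et al. (2018)) and for spatial block models (Abbe, Baccelli and Sankararaman (2021)). In those models the locations are given. Here the manifolds, their number, their topology and the positions of the curves are all unknown.

Our test separates two curves if deleting a sparse set of neighborhoods disconnects them. With high probability the failed neighborhoods form such a set, so curves from different clusters are separated. On the other hand, the union of two sparse sets cannot separate the two curves within a manifold of dimension at least two. The counting step goes back to Peierls (1936), and resembles threshold proofs for topological codes (Dennis et al. (2002)).

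Section 2 describes the model and the procedure. Section 3 states the bounds, and Section 4 discusses their limitations. Complete proofs are given in Supplements A and B.

## 2. Clustering by Sparse Cuts

### 2.1. Model and data

Let $X_1,\ldots,X_n$ be independent copies of a random function $X$ supported on $\mathcal M=\bigcup_a\mathcal M_a\subset L^2([0,1])$. There are at most $g$ manifolds $\mathcal M_a$, at mutual distance at least $\Delta\le1$. The label $z_i$ is the index of the manifold that contains $X_i$. We observe
$$Y_{i,j}=X_i(T_{i,j})+\epsilon_{i,j},\qquad i=1,\ldots,n;\ j=1,\ldots,J,$$
together with the times $T_{i,j}$.

The loss $\ell$ of an estimated partition is the proportion of pairs that it wrongly joins or wrongly separates, that is, one minus the Rand index. Two curves share a label exactly when their geodesic distance in $\mathcal M$ is finite.

We fix integers $d,s\ge1$ and $g,\beta\ge2$, and numbers $L\ge1$ and $\sigma>0$, whose roles are specified in Section 3. Positive constants $c,C$ depend only on these, and may change between occurrences. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm.

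### 2.2. A graph on virtual curves

We describe a test of whether $z_1=z_2$. For a large constant $A$, put
$$\delta=\Delta/A,\qquad h=\delta^{1/\beta},\qquad D=\lceil\delta^{-1/s}\rceil,\qquad m=\min(nh^d/4,\,J).$$
Draw $n_0$ from the Poisson distribution with mean $mh^{-d}$, and call curves $3,\ldots,n_0+2$ the *training curves*. If $n_0>n-2$, or if a step below cannot be carried out, the test answers arbitrarily.

*Smoothing.* Split the measurements of each curve into five batches of size $\lfloor J/5\rfloor$. Let $V$ be the space of piecewise polynomials of degree less than $s$ on $D$ equal intervals. Curve $i$ is *regular* if, in every batch,
$$\sum_jQ(T_{i,j})^2\ge c_0J\|Q\|^2\quad\text{for all }Q\in V.$$
For a regular curve, let $\hat X_i^{(r)}\in V$ be the least squares fit to batch $r$. For a weight vector $w$, write $X_w=\sum_lw_lX_l$, and similarly for other indexed quantities. We estimate $\|X_w\|^2$ by
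$$\hat\rho(w)=\langle\hat X^{(2)}_w,\hat X^{(3)}_w\rangle .$$

*Neighborhoods.* Let $\Pi$ be the orthogonal projection onto step functions with $q$ equal steps, and identify its range with $\mathbb R^q$. A *cell* is a point $\kappa\in\mathbb Z^q$, and its cube is $\{p:|p/h-\kappa|_\infty\le1/2\}$. Two cells are *adjacent* if $|\kappa-\kappa'|_\infty\le1$. Let $\mathcal N_\kappa$ consist of the regular training curves with $|\Pi\hat X_l^{(1)}/h-\kappa|_\infty\le C_0$.

*Vertices.* Let $\mathcal L=\{1,\ldots,g\beta\}^d$, and let $\phi(u)$ be the vector of monomials of degree less than $\beta$ in $u\in\mathbb R^d$. A *patch* in cell $\kappa$ consists of

- disjoint sets $I_\nu\subset\mathcal N_\kappa$, for $\nu\in\mathcal L$, each of size $m'=\lceil c_1m\rceil$, and
- points $u_l\in\delta\mathbb Z^d$ with $|u_l-h\nu|\le\eta h$, for $l\in I_\nu$.

We accept the patch if every $w$ supported on $I=\bigcup_\nu I_\nu$ satisfies
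$$\hat\rho(w)\le C_1\Big\{\Big|\sum_lw_l\phi(u_l)\Big|^2+m\delta^2|w|^2\Big\}.\tag{2.1}$$
Each accepted patch contributes a vertex to cell $\kappa$, namely the shortest $w$ supported on $I$ with $\sum_lw_l\phi(u_l)=\phi(0)$. We call $X_w$ a *virtual curve*. Virtual curves fill the spaces between the sampled ones.

*Edges.* Two vertices $w,w'$ are linked if their cells are equal or adjacent and $\hat\rho(w-w')\le\Delta^2/4$.

### 2.3. Sparse cuts

We first attach curves $i=1,2$ to the graph. Let $\kappa_i$ be a cell whose cube contains $\Pi\hat X_i^{(1)}$. The *candidates* are the vertices of $\kappa_i$ with $\|\Pi(\hat X_w^{(2)}-\hat X_i^{(1)})\|\le C_2\delta$. Choose, by a fixed rule, a maximal set of pairwise unlinked candidates. Let $w^{(i)}$ be the member of this set that minimizes
$$\langle\hat X_w^{(4)}-\hat X_i^{(4)},\ \hat X_w^{(5)}-\hat X_i^{(5)}\rangle.\tag{2.2}$$

A set $\mathcal F$ of cells is *$\theta$-sparse* if
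$$|\mathcal F\cap\Gamma|\le\theta|\Gamma|$$
for every finite connected set $\Gamma$ of cells that contains $\kappa_1$ or $\kappa_2$. For $\theta<1$, such a set contains neither $\kappa_1$ nor $\kappa_2$.

For $d\ge2$, we declare $z_1\ne z_2$ if and only if deleting the vertices of some $\theta$-sparse set of cells leaves no path from $w^{(1)}$ to $w^{(2)}$. For $d=1$, we allow only the empty set to be deleted.

Finally, we apply this test to every pair, and return a partition that contradicts the fewest answers.

### 2.4. Selection of tuning parameters

We take $q=\lceil64L^2\rceil$, $\theta=1/(16L^2\sqrt q)$ and $C_0=Lg\beta\sqrt d+2$. The constants $c_0,\eta,c_1,C_1$ and $C_2$ are fixed in Lemmas 1, 3, 4, 5 and 6, respectively. None of them depends on $A$, which is chosen last. The procedure uses $\Delta$ and the fixed parameters, but not the actual number of clusters.

## 3. Theoretical Properties

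The first conditions concern the curves and their measurement.

**Condition A.**

(A1) Every $x\in\mathcal M$ is $s$ times continuously differentiable, with $\|x^{(r)}\|_\infty\le L$ for $0\le r\le s$.

(A2) The $T_{i,j}$ are i.i.d. with density at least $1/L$ on $[0,1]$, and the $\epsilon_{i,j}$ are i.i.d. $N(0,\sigma^2)$. Curves, times and errors are independent.

For $x\in\mathcal M_a$, let $P_x:L^2\to\mathbb R^d$ be the orthogonal projection onto $T_x\mathcal M_a$, written in an orthonormal basis.

**Condition B.**

(B1) Each $\mathcal M_a$ is a compact connected $d$-dimensional submanifold without boundary. For each $x\in\mathcal M_a$, there is a $C^\beta$ map $\Psi_x:\{|u|<2/L\}\to\mathcal M_a$ whose derivatives of orders $1,\ldots,\beta$ have norm at most $L$. It satisfies $P_x\{\Psi_x(u)-x\}=u$, and $\Psi_x\{P_x(y-x)\}=y$ for all $y\in\mathcal M_a$ with $\|y-x\|\le1/L$.

(B2) For $x\in\mathcal M_a$ and $0<r\le1$, we have $r^d/L\le P(X\in\mathcal M_a,\|X-x\|\le r)\le Lr^d$.

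(B3) If $x\in\mathcal M_a$, $y\in\mathcal M_b$ and $a\ne b$, then $\|x-y\|\ge\Delta$.

Condition (B1) is modeled on the class of Aamari and Levrard (2019). It is imposed on each manifold separately, so it does not restrict the gap. Condition (B2) expresses that the density is bounded above and below. The curve smoothness in Tan, Zang and Yin (2024) is $s=2$.

Let $R(n,J,\Delta)=\inf\sup E\ell$. The infimum is over all procedures, possibly randomized, and the supremum is over all models satisfying Conditions A and B. Recall that
$$S=\min\{n\Delta^{d/\beta},\ J\Delta^2,\ nJ^2\Delta^{4+1/s+d/\beta}\}.$$

**Theorem 1.** *There are $L_0,\Delta_0>0$, depending only on $d,s,\beta$, such that the following hold for $L\ge L_0$, $\Delta\le\Delta_0$, $n\ge2$ and $J\ge1$.*

*(I) For every $d\ge1$,*
$$R(n,J,\Delta)\ge\max\{e^{-CS}/4,\ 1/2-C\sqrt S\}.$$

*(II) If $d=1$ and $n\Delta^{1/\beta}\le(\log n)/4$, then $R(n,J,\Delta)\ge1/2-o(1)$ as $n\to\infty$, uniformly in $J$ and $\Delta$.*

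**Theorem 2.** *Under Conditions* A *and* B, *for all $n\ge2$, $J\ge1$ and $\Delta\le1$, the procedure of Section* 2 *satisfies the following.*

*(I) If $d\ge2$, then $E\ell\le Ce^{-cS}$.*

*(II) If $d=1$, then $E\ell\le Ce^{-cS}+C\Delta^{-1/\beta}\exp(-cn\Delta^{1/\beta})$.*

Solving $S=1$ gives the critical gap
$$\Delta^*=\max\{n^{-\beta/d},\ J^{-1/2},\ (nJ^2)^{-1/(4+1/s+d/\beta)}\}.$$
The next statement follows directly from the two theorems.

**Corollary 1.** *Let $L\ge L_0$, and let $J$ and $\Delta\le\Delta_0$ vary with $n\to\infty$.*

*(I) For $d\ge2$, we have $R\to0$ if and only if $\Delta/\Delta^*\to\infty$.*

*(II) For $d=1$, the two conditions $\Delta/\Delta^*\to\infty$ and $\Delta\ge c(\log n/n)^\beta$ for large $n$ are necessary for $R\to0$. They are sufficient when $c$ is replaced with a large constant $C$.*

**Remark 1** (The room for improvement). For $d=s=\beta=2$,
$$\Delta^*=\begin{cases}n^{-1},&n\le J^{4/9},\\ (nJ^2)^{-2/11},&J^{4/9}\le n\le J^{3/4},\\ J^{-1/2},&n\ge J^{3/4}.\end{cases}$$
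For example, if $n=J^{2/3}$, then $\Delta^*=J^{-16/33}$. This is below the error $J^{-2/5}$ of smoothing a single curve. It is far below the neighborhood radius $J^{-1/6}$ at which the theory of Tan, Zang and Yin (2024) operates.

**Remark 2** (No noise). If the curves are observed exactly, both theorems hold with $S=n\Delta^{d/\beta}$. For the upper bounds, we can simulate as many noisy measurements as we wish. The corresponding lower bounds use symmetries that leave the entire curves unchanged.

The upper bounds also cover bounded manifolds in a fixed Euclidean space, which can be embedded using smooth orthonormal functions. Thus, for $\beta=2$, allowing a vanishing proportion of errors removes the logarithm from the separation of Arias-Castro, Chen and Lerman (2011) when $d\ge2$.

## 4. Discussion

Theorem 1(I) is proved by revealing all labels but one. For $d\ge2$, clustering is therefore no harder than supervised classification, up to constants in the exponent. For $d=1$, two unsampled stretches destroy the information that links the labels on either side of them. Clustering can then fail even though $S\to\infty$.

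Several questions remain. The constants in our two exponents differ. The procedure requires $\Delta$ and uses exhaustive searches, so it shows what is attainable in principle, and we make no claim about computational efficiency. We have not treated manifolds with boundary or non-Gaussian errors.

## Supplementary Material

### Supplement A. Proof of Theorem 1

**The construction.** Let $e_1,\ldots,e_{2d}$ be smooth orthonormal functions supported in $[0,1/2]$. For $u$ in the torus $(\mathbb R/\mathbb Z)^d$, put
$$\iota(u)=\sum_{j=1}^d\{\cos(2\pi u_j)e_{2j-1}+\sin(2\pi u_j)e_{2j}\}.$$
In this supplement only, let $N=2\lceil\Delta^{-1/\beta}\rceil$ and $D=\lceil\Delta^{-1/s}\rceil$. We take $\Delta_0$ small enough that $N\ge8$.

Fix a smooth function $0\le\psi\le1$ that is supported in $(-1,1)^d$ and equals one on $[-1/2,1/2]^d$. For $\nu\in(\mathbb Z/N\mathbb Z)^d$, define $\psi_\nu(u)=\psi(Nu-\nu)$ periodically. Call $\nu$ *active* at $u$ if $\psi_\nu(u)\ne0$. The indices active at a given point have distinct parities in $\{0,1\}^d$.

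Split $[1/2,1]$ into $2^dD$ equal intervals, indexed by a parity and by $l\le D$. Let $\varphi_{\nu l}$ be a rescaled copy of a fixed smooth bump, supported in the interval indexed by the parity of $\nu$ and by $l$. Normalize it so that $\|\varphi_{\nu l}\|^2=1/D$. Then $\|\varphi^{(r)}_{\nu l}\|_\infty\le CD^r$ for $r\le s$. For signs $\omega_{\nu l}$, define
$$v(u)=\sum_{\nu,l}\omega_{\nu l}\psi_\nu(u)\varphi_{\nu l},\qquad X_i=\iota(U_i)+z_i\Delta v(U_i).$$
Here the $U_i$, the labels $z_i\in\{-1,1\}$ and the $T_{i,j}$ are independent and uniform. Note that $1\le\|v(u)\|^2\le2^d$.

Condition (A1) holds for large $L$ because $\Delta D^s\le C$. Since $\Delta N^\beta\le C$, the maps $\iota\pm\Delta v$ have bounded derivatives up to order $\beta$. They are uniformly bi-Lipschitz, because $\iota$ is, and because $\iota$ and $v$ take values in orthogonal subspaces. This gives (B2). The inverse function theorem, applied to their compositions with $P_x$, gives (B1). All three conditions hold for $L\ge L_0$, uniformly in $\omega$.

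For (B3), the squared distance between points on the two manifolds is
$$\|\iota(u)-\iota(u')\|^2+\Delta^2\|v(u)+v(u')\|^2.$$
If the first term is below $\Delta^2$, then $\|v(u)-v(u')\|\le CN\Delta\le1$ for small $\Delta_0$. The second term is then at least $\Delta^2$.

We give $\omega$ the uniform prior. By exchangeability, $R$ is at least the Bayes error of deciding whether $z_1=z_2$.

**Proof of (I).** Reveal all the $U_i$ and $z_2,\ldots,z_n$, so that the task is to guess $z_1$. Let $n_1$ count the indices $i\ge2$ with $|U_i-U_1|_\infty<2/N$. It is binomial with success probability $(4/N)^d\le\min(1/2,C\Delta^{d/\beta})$.

If $n_1=0$, reversing $z_1$ and all $\omega_{\nu l}$ with $\nu$ active at $U_1$ changes no curve. The Bayes error is therefore at least
$$P(n_1=0)/2\ge\exp(-Cn\Delta^{d/\beta})/2.\tag{A.1}$$

Next, condition on the times as well. Each measurement involves at most one sign $\omega_{\nu l}$. Given $z_1$, the measurements thus split into independent groups, one for each sign, and a remainder that does not depend on $z_1$. A sufficient statistic for the group of $\omega=\omega_{\nu l}$ is
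$$(y_1,y_2)=(\sqrt\lambda\,\omega+\zeta_1,\ z_1\sqrt\alpha\,\omega+\zeta_2),\qquad \alpha=\frac{\Delta^2}{\sigma^2}\sum_j\psi_\nu(U_1)^2\varphi_{\nu l}(T_{1,j})^2.$$
Here $\zeta_1,\zeta_2$ are independent standard normal variables, and $\lambda$ is the analogous sum over all curves $i\ge2$.

Put $t_1=\tanh(\sqrt\lambda y_1)$ and $t_2=\tanh(\sqrt\alpha y_2)$. The law of $(y_1,y_2)$ has density $1+z_1t_1t_2$ with respect to the product of its marginals. Under that product, $t_1$ and $t_2$ are independent and symmetric. The Kullback–Leibler divergence between the cases $z_1=\pm1$ is hence
$$2E\{t_1t_2\operatorname{artanh}(t_1t_2)\}\le2E(t_1^2)\,E(t_2\operatorname{artanh}t_2),$$
where we used the convexity of $\operatorname{artanh}$ on $[0,1)$.

Since $t_2=E(z_1\omega\mid y_2)$, the last expectation equals $\sqrt\alpha E(z_1\omega y_2)=\alpha$. Likewise, $E(t_1^2)\le E(t_1\operatorname{artanh}t_1)=\lambda$. The divergence is thus at most $2\alpha\min(1,\lambda)$.

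At most $2^dD$ groups have $\nu$ active at $U_1$, and all others have $\alpha=0$. For these groups, given the $U_i$, the variables $\alpha$ and $\lambda$ are independent, with means at most $CJ\Delta^2/D$ and $Cn_1J\Delta^2/D$. Summing and averaging, the divergence between the two laws of all the data is
$$\mathrm{KL}\le CJ\Delta^2\min\{1,\ n\Delta^{d/\beta}J\Delta^2/D\}.$$
By the Bretagnolle–Huber and Pinsker inequalities (Tsybakov (2009), Chapter 2), the Bayes error is at least $\max\{e^{-\mathrm{KL}}/4,\ 1/2-\sqrt{\mathrm{KL}/8}\}$. Together with (A.1), this proves (I).

**Proof of (II).** Since $R$ is nonincreasing in $\Delta$, we may assume that $n\Delta^{1/\beta}=(\log n)/4$. Then $N\ge8n/\log n$. The points $\nu/N$ cut the circle into $N$ intervals, and only the two endpoints of an interval can be active inside it.

Suppose that each of the two arcs between $U_1$ and $U_2$ contains an interval with no $U_i$. Removing these two intervals leaves two pieces. Reverse all labels and all signs on the piece that contains $U_1$. This preserves the prior and every curve, but reverses $z_1z_2$. The conditional Bayes error is then $1/2$.

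With probability tending to one, each arc contains at least $\sqrt N$ whole intervals. Given $U_1,U_2$, each such interval is empty with probability $(1-1/N)^{n-2}\ge n^{-1/4}$. These events are negatively correlated, because $1-2/N\le(1-1/N)^2$. By Chebyshev's inequality, an arc has no empty interval with probability at most $n^{1/4}/\sqrt N\to0$. ∎

### Supplement B. Proof of Theorem 2

The returned partition contradicts no more answers than the true one does. Its loss is therefore at most twice the proportion of wrong answers, and it suffices to bound the error probability for the pair $(1,2)$.

Put
$$S_0=\min\{m,\ J\delta^2,\ mJ^2\delta^4/D\}.$$
If $S\ge1$, then $S_0\ge c_AS$ for a constant $c_A>0$ that depends on $A$. This is immediate when $m=nh^d/4$. When $m=J$, use $D\le2/\delta$ to bound the last term below by $(J\delta^2)^3/2$.

We may thus prove the theorem with $S_0$ in place of $S$, and assume that $S_0$ exceeds a large constant. In particular,
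$$J\ge\delta^{-2},\qquad S_0/J\le\delta^2,\qquad \sqrt{DS_0/m}\,/J\le\delta^2.\tag{B.1}$$
Since $P(n_0>n-2)\le e^{-cn}\le e^{-cS_0}$, we may also assume an unlimited supply of training curves. Their records then form a Poisson process.

The constants in the lemmas below do not depend on $A$. Taking $A$ large makes $h$, $\delta/h$ and $\delta/\Delta$ as small as needed.

#### B.1. Preliminaries

Call a curve *typical* if it is regular and $\|\Pi(\hat X_i^{(1)}-X_i)\|\le h/2$. Let $\mathcal E$ be the event that curves 1 and 2 and all training curves are typical.

**Lemma 1.** *For small $c_0$, we have $P(\mathcal E^c)\le Ce^{-cS_0}$. Given the curves and the times, the regular curves satisfy*
$$\hat X_i^{(r)}=X_i+b_i^{(r)}+\xi_i^{(r)}.$$
*Here $b_i^{(r)}$ is nonrandom with $\|b_i^{(r)}\|\le C\delta$, and the $\xi_i^{(r)}$ are independent centered Gaussian elements of $V$ with covariance at most $C/J$ times the identity.*

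*Proof.* For a regular curve, the least squares map from the data vector to $L^2$ has norm at most $(c_0J)^{-1/2}$, and it reproduces $V$. By (A1), $X_i$ is uniformly within $LD^{-s}\le L\delta$ of an element of $V$. This gives the decomposition.

Cut each of the $D$ intervals into $2s$ equal parts. Outside an event of probability $CDe^{-cJ/D}$, every part contains at least $cJ/D$ times from each batch of a given curve. By Lagrange interpolation, the supremum of $Q^2$ on an interval is at most $C$ times its sum over $s$ points taken from alternate parts. Summing over disjoint such tuples shows that the curve is regular.

We have $P(\|\Pi\xi_i^{(1)}\|>h/4)\le Ce^{-cJh^2}$ and $h^2\ge\delta$. A curve is therefore atypical with probability at most $C\delta^{-1}e^{-cJ\delta}$. Both $\delta^{-1}$ and $En_0$ are bounded by powers of $J$, whereas $J\delta\ge\max(\sqrt J,S_0)$. A union bound finishes the proof. ∎

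We use two Gaussian tail bounds. Let $\xi,\xi'$ be independent centered Gaussian elements of $V$, with covariances at most $a$ and $a'$ times the identity. For fixed $v$ and $t\ge1$, each of
$$|\langle v,\xi\rangle|\le C\sqrt{at}\,\|v\|,\qquad|\langle\xi,\xi'\rangle|\le C\sqrt{aa'}\,(\sqrt{Dt}+t)\tag{B.2}$$
fails with probability at most $2e^{-t}$. The second follows from $Ee^{\lambda\langle\xi,\xi'\rangle}\le(1-\lambda^2aa')^{-sD/2}$, valid for $\lambda^2aa'<1$.

**Lemma 2.** *If $x,y\in\mathcal M_a$, then $\|x-y\|\le2\|\Pi(x-y)\|$.*

*Proof.* Let $\Pi^\perp$ be the complementary projection. By (A1), $\|\Pi^\perp x\|\le L/q\le1/(64L)$ on $\mathcal M$. By (B1),
$$\|\Psi_x(u)-x-P_x^*u\|\le L|u|^2/2.$$
Taking $|u|=1/(4L)$ gives $\|\Pi^\perp P_x^*u\|\le|u|/4$, which then holds for all $u$ by linearity.

If $\|y-x\|\le1/(2L)$, take $u=P_x(y-x)$ to obtain $\|\Pi^\perp(y-x)\|\le\|y-x\|/2$. Otherwise, the same inequality follows from $\|\Pi^\perp(y-x)\|\le1/(32L)$. ∎

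**Lemma 3.** *There is $\eta\in(0,1/2)$ with the following property. If $\mathcal L'\subset\mathcal L$ has at least $|\mathcal L|/g$ elements, and $|u_\nu-h\nu|\le\eta h$ for $\nu\in\mathcal L'$, then $\phi(0)=\sum_{\nu\in\mathcal L'}\alpha_\nu\phi(u_\nu)$ for some $|\alpha_\nu|\le C$.*

*Proof.* By scaling, take $h=1$. A nonzero polynomial of degree less than $\beta$ has at most $(\beta-1)(g\beta)^{d-1}<|\mathcal L|/g$ zeros in $\mathcal L$ (Schwartz (1980)). Hence the matrix with rows $\phi(\nu)$, $\nu\in\mathcal L'$, has full column rank. Its least singular value stays bounded below under small perturbations, and there are finitely many sets $\mathcal L'$. ∎

Split a patch into $m'$ disjoint tuples, each with one index from every $I_\nu$, and average the weights given by Lemma 3. This shows that the vertex of an accepted patch exists and satisfies
$$|w|^2\le C/m.\tag{B.3}$$

#### B.2. Good cells

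Define $\mathcal N_\kappa^+$ like $\mathcal N_\kappa$, but with radius $C_0+1$. It contains the neighborhoods of all adjacent cells. Call $\kappa$ *good* if the following hold, and *bad* otherwise.

(G1) All curves in $\mathcal N_\kappa^+$ are typical, and $|\mathcal N_\kappa^+|\le Cm$.

(G2) For every $a$ and every $y\in\mathcal M_a$ with $|\Pi y/h-\kappa|_\infty\le C_0-1$, at least $m'$ curves of $\mathcal N_\kappa$ lie on $\mathcal M_a$ within $\eta h/2$ of $y$.

(G3) Every $w$ supported on $\mathcal N_\kappa^+$ satisfies
$$\big|\hat\rho(w)-\|X_w\|^2\big|\le\tfrac12\|X_w\|^2+Cm\delta^2|w|^2,\qquad\|\Pi(\hat X_w^{(2)}-X_w)\|\le C\sqrt m\,\delta|w|.$$

**Lemma 4.** *For suitable constants, $P(\mathcal E\cap\{\kappa\text{ is bad}\})\le Ce^{-cm}$, and this probability is zero for all but $Ch^{-d}$ cells. Cells whose pairwise $\ell_\infty$ distances exceed $2C_0+2$ are good or bad independently.*

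*Proof.* Goodness depends only on the records of the curves in $\mathcal N_\kappa^+$. Distant cells involve disjoint parts of the Poisson process, which gives the independence.

On $\mathcal E$, the curves of $\mathcal N_\kappa^+$ lie in the sets
$$\{y\in\mathcal M_a:|\Pi y/h-\kappa|_\infty\le C_0+2\}.$$
If these sets are all empty, then $\kappa$ is good. By (B2), $\mathcal M$ is covered by $Ch^{-d}$ balls of radius $h$, so this is the case for all but $Ch^{-d}$ cells.

By Lemma 2, each of these sets has diameter at most $Ch$, and has an $\eta h/4$-net of bounded size. By (B2), it receives a Poisson number of training curves with mean at most $Cm$. For small $c_1$, the ball in $\mathcal M_a$ of radius $\eta h/4$ around each net point receives a Poisson number with mean at least $2c_1m$. A typical curve within $\eta h/2$ of a point $y$ as in (G2) belongs to $\mathcal N_\kappa$. Poisson tail bounds now give (G1) and (G2).

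For (G3), condition on the curves, the times and batch 1, and suppose that (G1) holds. Let $W$ be spanned by the range of $\Pi$ and by $X_l,b_l^{(2)},b_l^{(3)}$ for $l\in\mathcal N_\kappa^+$. Then $\dim W\le Cm$. Apply (B.2) with $t=Cm$ on $1/4$-nets of the unit spheres, and use (B.1). Outside an event of probability $Ce^{-m}$, all unit vectors $v\in W$ and $w,w'$ satisfy
$$|\langle v,\xi_w^{(r)}\rangle|\le C\sqrt m\,\delta\quad(r=2,3),\qquad|\langle\xi_w^{(2)},\xi_{w'}^{(3)}\rangle|\le C\frac{\sqrt{Dm}+m}{J}\le Cm\delta^2.$$
Also, $\|b_w^{(r)}\|\le C\sqrt m\,\delta$. The second part of (G3) follows at once. Expanding $\hat\rho$ gives
$$\big|\hat\rho(w)-\|X_w\|^2\big|\le C\sqrt m\,\delta\|X_w\|+Cm\delta^2,$$
which implies the first part. ∎

**Lemma 5.** *For large $C_1$, the following hold in every good cell $\kappa$.*

*(a) If $x\in\mathcal M$ and $|\Pi x/h-\kappa|_\infty\le1$, then some vertex $w$ of $\kappa$ has $\|X_w-x\|\le C\delta$.*

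*(b) For every vertex $w$ of $\kappa$, $X_w$ is within $C\delta$ of $\mathcal M$.*

*Proof.* (a) By the choice of $C_0$, (G2) applies to each point $\Psi_x(h\nu)$. Let $I_\nu$ consist of $m'$ of the curves that it provides. For $l\in I_\nu$, the point $P_x(X_l-x)$ is within $\eta h/2$ of $h\nu$, so the sets $I_\nu$ are disjoint. Round this point to $u_l\in\delta\mathbb Z^d$. This defines a patch.

Taylor expansion of $\Psi_x$ gives a linear map $B$ with $\|B\|\le C$, $B\phi(0)=x$ and $\|X_l-B\phi(u_l)\|\le C\delta$. Hence
$$\Big\|X_w-B\sum_lw_l\phi(u_l)\Big\|\le C\sqrt m\,\delta|w|$$
for all $w$ supported on $I$. By (G3), the patch satisfies (2.1) for large $C_1$. By (B.3), its vertex has $\|X_w-x\|\le C\delta$.

(b) For an accepted patch, (2.1) and (G3) show that the linear map
$$\Big(\sum_lw_l\phi(u_l),\ \sqrt m\,\delta w\Big)\longmapsto X_w$$
has norm at most $C$. Extend it by zero on the orthogonal complement of its domain, as in Douglas (1966). We obtain
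$$X_l=B\phi(u_l)+e_l,\qquad\|B\|\le C,\qquad\|e_w\|\le C\sqrt m\,\delta|w|\ \text{ for all }w.\tag{B.4}$$
In particular, $\sum_l\langle e_l,v\rangle^2\le Cm\delta^2$ for each unit vector $v$.

By (G1) and Lemma 2, the curves of the patch that lie on any one manifold are within $Ch$ of each other. By Taylor expansion on each manifold, all the $X_l$, and hence all the $e_l$, are within $C\delta$ of a subspace of bounded dimension. Summing over an orthonormal basis of that subspace gives $\sum_l\|e_l\|^2\le Cm\delta^2$. Each $I_\nu$ therefore contains an index $l(\nu)$ with $\|e_{l(\nu)}\|\le C\delta$.

Some $\mathcal M_a$ contains $X_{l(\nu)}$ for all $\nu$ in a set $\mathcal L'$ of size at least $|\mathcal L|/g$. Let $x$ be one of these curves, and put
$$\Lambda(y)=y-\Psi_x\{P_x(y-x)\},\qquad H(u)=\Lambda\{B\phi(u)\}.$$
On the ball $\|y-x\|\le1/L$, the map $\Lambda$ vanishes on $\mathcal M_a$ and has bounded derivatives up to order $\beta$. For $|u|\le(g\beta\sqrt d+1)h$, the point $B\phi(u)$ is within $Ch$ of $x$. It follows that $\|H(u_{l(\nu)})\|\le C\delta$ for $\nu\in\mathcal L'$. On the same range of $u$, $H$ is within $Ch^\beta=C\delta$ of a polynomial of degree less than $\beta$.

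Lemma 3 now gives $\|H(0)\|\le C\delta$, so $B\phi(0)$ is within $C\delta$ of $\mathcal M_a$. Finally, the vertex satisfies $X_w=B\phi(0)+e_w$, and $\|e_w\|\le C\delta$ by (B.3) and (B.4). ∎

For large $A$, the virtual curve of a vertex in a good cell is thus close to exactly one manifold. We call its index the *label* of the vertex. Apply (G3) to $w-w'$ and use (B.3). For vertices in equal or adjacent good cells, this gives
$$\|X_w-X_{w'}\|\le\Delta/4\ \Longrightarrow\ w,w'\text{ are linked}\ \Longrightarrow\ w,w'\text{ have the same label}.\tag{B.5}$$

**Lemma 6.** *Let $C_2$ be large and $i\in\{1,2\}$. Outside an event of probability $Ce^{-cS_0}$, if $\kappa_i$ is good, then $w^{(i)}$ exists and $\|X_{w^{(i)}}-X_i\|\le C\delta$.*

*Proof.* By Lemma 1, (B.1) and (B.2), we may assume that curve $i$ is regular and that $\|\Pi(\hat X_i^{(1)}-X_i)\|\le C\delta$. Lemma 5(a) and (G3) then provide a candidate with label $z_i$, for large $C_2$.

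Every candidate has $\|\Pi(X_w-X_i)\|\le C\delta$. By Lemmas 2 and 5(b), candidates with equal labels are within $C\delta$ of each other, and so are linked. Those with label $z_i$ are within $C\delta$ of $X_i$. By (B.5), the maximal unlinked set has at most $g$ members, and exactly one of them has label $z_i$. The others are at distance at least $\Delta-C\delta$ from $X_i$.

Condition on everything except the errors in batches 4 and 5. Subtract from (2.2) the term $\langle\xi_i^{(4)},\xi_i^{(5)}\rangle$, which does not depend on $w$. Each remaining product of two noise terms contains a factor $\xi_w^{(r)}$, whose covariance is at most $C/(mJ)$.

Write $\mu=X_w-X_i$. By (B.1) and (B.2) with $t=S_0$, outside an event of probability $Ce^{-S_0}$, the shifted criterion of every member differs from $\|\mu\|^2$ by at most
$$C\delta\|\mu\|+C\delta^2\le\|\mu\|^2/2+C\delta^2.$$
For large $A$, the member with label $z_i$ is the minimizer. ∎

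#### B.3. Sparse sets

**Lemma 7.** *The set $\mathcal B$ of bad cells is $\theta$-sparse with probability at least $1-Ce^{-cS_0}$.*

*Proof.* Condition on $\kappa_1,\kappa_2$, which are independent of the training curves. By Lemmas 1 and 4, each cell is bad with probability at most $p=Ce^{-cS_0}$.

A connected set of $j$ cells that contains a given cell is covered by a walk of length $2j$ from that cell. There are thus at most $9^{qj}$ such sets. If more than $\theta j$ of its cells are bad, a greedy choice finds at least $cj$ bad cells with pairwise distances above $2C_0+2$. By independence, this has probability at most $2^jp^{cj}$. Since $S_0$ is large,
$$P(\mathcal B\text{ is not }\theta\text{-sparse})\le2\sum_{j\ge1}(2\cdot9^qp^c)^j\le Cp^c.\qquad∎$$

The next lemma is the only place where $d\ge2$ is needed. It uses the classical Phragmén–Brouwer property: *in a simply connected manifold, a closed set that separates two points has a connected subset that separates them.* This is a form of unicoherence; see Wilder (1949, Chapter II) and Kuratowski (1968, Section 57).

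**Lemma 8.** *Let $d\ge2$, and let $x_1,x_2\in\mathcal M_a$ satisfy $|\Pi x_i/h-\kappa_i|_\infty\le1$. If $\mathcal F$ is $2\theta$-sparse, then $x_1$ and $x_2$ are joined by a path in $\mathcal M_a$ whose image under $\Pi$ avoids all cubes of $\mathcal F$.*

*Proof.* Let $Z$ be the closed set of $y\in\mathcal M_a$ for which $\Pi y$ lies in a cube of $\mathcal F$. We first show that connected subsets of $Z$ are small compared with their distance from $x_1$ and $x_2$.

Let $K\subset Z$ be nonempty and connected, and put $r=\operatorname{dist}(K,\{x_1,x_2\})$. The cells of $\mathcal F$ whose cubes meet $\Pi K$ form a finite connected set, of size $j\ge1$, say. Adding at most $r/h+2$ cells connects it to $\kappa_1$ or $\kappa_2$. Sparsity gives
$$j\le2\theta(j+r/h+2)\le6\theta j+2\theta r/h.$$
Since $\theta\le1/12$, we obtain $j\le4\theta r/h$. In particular, $r>0$, so $x_1,x_2\notin Z$. By Lemma 2,
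$$\operatorname{diam}K\le2\sqrt q\,hj\le8\sqrt q\,\theta r=r/(2L^2).$$
The right-hand side is at most $1/L$, because $r\le2L$. For any $y\in K$, it follows that $K$ lies in the closed coordinate ball
$$O=\Psi_y\big(\{|u|\le r/(2L^2)\}\big).$$
Every point of $O$ is within $r/(2L)<r$ of $y$, so $O$ contains neither $x_1$ nor $x_2$.

Now suppose that $Z$ separates $x_1$ from $x_2$. In the universal cover of $\mathcal M_a$, the preimage of $Z$ separates chosen lifts $\tilde x_1$ and $\tilde x_2$. By the Phragmén–Brouwer property, so does a connected subset $\tilde K$ of that preimage.

The projection of $\tilde K$ lies in a ball $O$ as above. The chart around $O$ is simply connected, so $\tilde K$ lies in a single lift $\tilde O$ of $O$. This lift contains neither $\tilde x_1$ nor $\tilde x_2$.

For $d\ge2$, the shell around $\tilde O$ in the lifted chart is path connected. Any path from $\tilde x_1$ to $\tilde x_2$ can therefore be diverted around $\tilde O$, which is a contradiction. Hence $x_1$ and $x_2$ lie in the same component of the open set $\mathcal M_a\setminus Z$, and this component is path connected. ∎

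#### B.4. Completion of the proof

Let $d\ge2$. By Lemmas 1, 6 and 7, the following hold with probability at least $1-Ce^{-cS_0}$:

- the event $\mathcal E$ occurs;
- $\mathcal B$ is $\theta$-sparse, so that $\kappa_1$ and $\kappa_2$ are good;
- $\|X_{w^{(i)}}-X_i\|\le C\delta$ for $i=1,2$.

We show that the test is then correct.

Suppose that $z_1\ne z_2$. After deleting $\mathcal B$, every remaining edge preserves labels, by (B.5). The sparse set $\mathcal B$ thus separates $w^{(1)}$ from $w^{(2)}$.

Suppose that $z_1=z_2$, and let $\mathcal F$ be any $\theta$-sparse set. Then $\mathcal F\cup\mathcal B$ is $2\theta$-sparse. Lemma 8 gives a path from $X_1$ to $X_2$ whose projection meets only cubes of good cells outside $\mathcal F$.

Choose points along this path with consecutive distances at most $\delta$. Their cells are successively equal or adjacent. By Lemma 5(a), each point is within $C\delta$ of a virtual curve of its cell. By (B.5), consecutive vertices are equal or linked, and the same holds at the two ends with $w^{(1)}$ and $w^{(2)}$. Hence $\mathcal F$ does not separate them. This proves (I).

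Now let $d=1$. By Lemmas 1 and 4, all cells are good outside an event of probability $Ce^{-cS_0}+Ch^{-1}e^{-cm}$. The preceding argument then applies with $\mathcal F=\mathcal B=\emptyset$, using the connectedness of $\mathcal M_a$ in place of Lemma 8.

If $m=nh/4$, the term $Ch^{-1}e^{-cm}$ is the second term in (II). If $m=J$, it is absorbed into $Ce^{-cS_0}$, because $h^{-1}\le\sqrt J$ and $S_0\le J$. This proves (II). ∎
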